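# Sparse recovery by weighted thresholding homotopy under a restricted eigenvalue condition independent of the cap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Huang, Chen and Peng solve underdetermined linear equations by a thresholding iteration with binary weights, run along a homotopy. The method depends on a cap $\varepsilon$ and a step length $1/L$. We prove that it recovers every $s$-sparse signal, for every $\varepsilon>0$ and arbitrarily short steps, once the initial penalty and the inner stopping test are suitably scaled. We assume a restricted eigenvalue condition of order $O(\kappa^2s)$, where $\kappa$ is the restricted condition number and the constant depends only on the homotopy ratio. We also assume that $L$ is at least twice the upper restricted eigenvalue and that the inner tolerance is small enough. In particular, $O(s\ln(en/s))$ Gaussian measurements suffice. Neither of the two scalings can be omitted. The main tool is a bound on the number of new nonzero components that involves neither the cap nor the step length.

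**Keywords:** Sparse recovery, iterative weighted thresholding, capped $l_1$ penalty, homotopy, restricted eigenvalues.

**AMS subject classifications.** 65K05, 90C26, 94A12

## 1 Introduction

We study a method for the problem
$$\min_{x\in\mathbb R^n}\|x\|_0\quad s.t.\quad Ax=b,\tag{1}$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $\|x\|_0$ counts the nonzero components of $x$. Zhu, Huang, Chen and Peng [16] replace (1) by
$$\min_{x,w}\sum_{i=1}^n w_i(|x_i|-\varepsilon)\quad s.t.\quad Ax=b,\ w\in\{0,1\}^n.\tag{2}$$
Minimizing over $w$ leaves the capped $l_1$ penalty $\sum_i\min\{|x_i|,\varepsilon\}$ up to a constant, so we call $\varepsilon$ the *cap*. Their iterative weighted thresholding method (IWT) takes proximal gradient steps of length $1/L$ on
$$\Phi_{\mu,\varepsilon}(x,w)=\mu f(x)+\sum_i w_i(|x_i|-\varepsilon),\qquad f(x)=\tfrac12\|Ax-b\|^2.\tag{3}$$
Their homotopy method (HIWT) runs IWT for $\mu=\mu_0,\rho\mu_0,\rho^2\mu_0,\dots$ with warm starts.

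Problems (1) and (2) are equivalent when $\varepsilon$ is below a constant $\varepsilon_0$, which is unknown in practice. On the other hand, Zhu et al. report poor results for very small $\varepsilon$. Their analysis gives convergence of IWT to a stationary point, but does not say whether HIWT finds the sparse solution. We therefore ask: *for which caps does the homotopy recover a sparse signal?*

### 1.1 Previous work

The recovery guarantees known to us for related methods fall into three groups.

(i) *Convex or mildly concave penalties.* Xiao and Zhang [13] showed that the proximal gradient homotopy for the $l_1$-norm has sparse iterates under a restricted eigenvalue condition. Their sparsity bound grows with $L$, which is kept small by a line search. Wang, Liu and Zhang [11] extended this to penalties whose concavity is below the lower restricted eigenvalue, a class that excludes the capped $l_1$ penalty. That penalty is treated in [8, 14] when the cap is at least a constant multiple of $1/\mu$. With a small fixed cap, this fails in the early stages of the homotopy. Continuation for the $l_{1-2}$ penalty has recently been studied in [5, 12].

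(ii) *Hard thresholding.* The results in [2, 10] use a step matched to the restricted eigenvalues. For a step of order $1/L$, the analysis of [6] needs a sparsity level of order $(L/\alpha)^2s$, where $\alpha$ is the lower restricted eigenvalue. Adaptive regularization improves the dependence on the condition number from quadratic to linear [1]. The steps admitted in [16] satisfy $L\ge\|A\|^2\ge\alpha n/m$, so bounds of this kind lose a power of $n/m$. The active set continuation method of [7] has no step length, but its analysis needs a restricted isometry constant of order $s^{-1/2}$.

(iii) *Greedy methods.* Orthogonal matching pursuit recovers $s$-sparse signals in $O(s)$ steps under a constant restricted isometry bound [15, 3]. It selects one index at a time and then solves a least squares problem.

When the cap is small and the step is short, a nonzero component costs almost nothing in (3). A dense solution of $Ax=b$ can then be a fixed point of IWT with a lower objective value than the starting point $0$. Thus neither stationarity nor descent implies sparsity.

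### 1.2 Our contribution

We first show that new nonzero components are paid for by the later decrease of the objective and by the final gradient, however short the steps are (Theorem 2.2). The reason is that the weights are binary. A nonzero component can rest only when the magnitude of its partial derivative takes one of two values, so it must move while that magnitude passes from one value to the other. The same idea improves the bound of [16] on the number of weight changes when $L$ is large, for every matrix (Theorem 2.1).

Our main result is Theorem 3.1, which Corollary 4.1 specializes to a fixed cap. Suppose that $A$ satisfies a restricted eigenvalue condition of order $C(\rho)\kappa^2s$, that $L$ is at least twice the upper restricted eigenvalue, and that the inner tolerance is small. Then the homotopy recovers every $s$-sparse signal for every cap. The theorem also allows noise and caps that change between stages. For hard thresholding with sufficiently short steps, order $C(\rho)\kappa s$ suffices. To our knowledge, no earlier guarantee with $O(s\ln(en/s))$ measurements is uniform in the cap and in arbitrarily short steps.

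We make two adjustments to HIWT. The initial penalty must be small enough, and the inner stopping test is rescaled when $\varepsilon<1/(2\mu L)$. Proposition 4.1 shows that the method can fail if either adjustment is omitted.

Two ideas come from earlier work. The induction that alternates between sparsity and restricted eigenvalues follows [13]. Tolerating wrong indices, and counting them across the magnitude scales of the signal, follows the approach of [15].

Section 2 treats IWT with fixed parameters, and Section 3 proves the recovery theorem. Section 4 discusses the choice of parameters, and Section 5 concludes.

### 1.3 Notations and assumption

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the componentwise product, and $a_+=\max\{a,0\}$. Let $S(x)=\{i:x_i\ne0\}$ and $T(w)=\{i:w_i=0\}$. A subscript $J$ selects components of a vector or columns of a matrix. Put $L_f=\|A\|^2$ and
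$$g(x)=-\nabla f(x)=A^T(b-Ax).$$
The *restricted eigenvalue condition of order $N$* is
$$\alpha\|v\|^2\le\|Av\|^2\le\beta\|v\|^2\qquad\text{whenever }\|v\|_0\le N,\tag{4}$$
where $\alpha>0$. We put $\kappa=\beta/\alpha$. Condition (4) is not assumed in Section 2.

## 2 Iterative weighted thresholding with short steps

In this section we write the operator of [16] in a normalized form. We then count weight changes and new nonzero components.

### 2.1 The thresholding operator

Given $\mu,\varepsilon,L>0$, define the *threshold* $\theta$ and the *effective cap* $c$ by
$$\theta=\min\Big\{\frac1\mu,\sqrt{\frac{2\varepsilon L}{\mu}}\Big\},\qquad c=\max\Big\{\varepsilon,\frac{\theta}{2L}\Big\}.\tag{5}$$
With $y=x+g(x)/L$, one step of IWT [16, Lemma 2.1] is
$$(x_i^+,w_i^+)=\begin{cases}(y_i,\,0),&\text{if }|y_i|\ge c+\frac{\theta}{2L},\\[2pt] \big(\operatorname{sign}(y_i)(|y_i|-\frac\theta L)_+,\,1\big),&\text{otherwise.}\end{cases}\tag{6}$$
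If $\varepsilon\ge1/(2\mu L)$, then $(\theta,c)=(1/\mu,\varepsilon)$, and (6) is the first case of that lemma. Otherwise $c=\theta/(2L)$, and (6) is hard thresholding at $\theta/L=\sqrt{2\varepsilon/(\mu L)}$, which is the second case.

From now on we allow any $\theta>0$ and $c\in[\theta/(2L),\infty]$. The value $c=\infty$ gives soft thresholding. Put
$$\psi(x)=\sum_i\min\{|x_i|,c\},\qquad F(x)=f(x)+\theta\psi(x).$$

**Lemma 2.1.** *Let $(x^+,w^+)$ be given by (6), and let $d=x^+-x$. Then:*

i) *$Ld=g(x)-\theta\,w^+\circ\xi$ for some $\xi\in\partial\|x^+\|_1$;*

ii) *$|x_i^+|\ge c+\frac\theta{2L}$ if $w_i^+=0$, and $|x_i^+|\le c-\frac\theta{2L}$ if $w_i^+=1$;*

iii) *if $x_i=0$ and $x_i^+\neq0$, then $|g_i(x)|\ge\theta$;*

iv) *$F(x)-F(x^+)\ge\frac L2\|d\|^2-\frac12\|Ad\|^2$.*

*Proof.* Statements i)–iii) follow from (6) and $c\ge\theta/(2L)$. By [16, Lemma 2.1], applied with parameters $(1/\theta,c)$, the point $x^+$ minimizes $\frac L2\|u-y\|^2+\theta\psi(u)$ over $u$. For $c=\infty$ this is the usual property of soft thresholding. Comparison with $u=x$ gives
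$$\tfrac L2\|d\|^2-\langle g(x),d\rangle+\theta\psi(x^+)\le\theta\psi(x).$$
Since $f(x^+)=f(x)-\langle g(x),d\rangle+\frac12\|Ad\|^2$, statement iv) follows. $\square$

Let $(x^t,w^t)$, $t\ge1$, be generated by (6) from $x^0$, with fixed $\theta$ and $c$. Write
$$g^t=g(x^t),\qquad d^t=x^{t+1}-x^t,\qquad J_t=S(x^t)\cup S(x^{t+1}).$$
We consider steps that satisfy
$$\|A_{J_t}\|^2\le\beta<L.\tag{7}$$
If $L>L_f$, every step satisfies (7) with $\beta=L_f$. For a step satisfying (7), Lemma 2.1 and $g^{t+1}-g^t=-A^TAd^t$ give
$$F(x^t)-F(x^{t+1})\ge\frac{L-\beta}2\|d^t\|^2,\qquad\|(g^{t+1}-g^t)_{J_t}\|\le\beta\|d^t\|.\tag{8}$$

### 2.2 Number of weight changes

Call a pair $(i,t)$ with $t\ge1$ a *release* if $w_i^t=1$ and $w_i^{t+1}=0$.

**Theorem 2.1.** *Suppose that all steps satisfy (7), and let $F^*=\lim_tF(x^t)$. Then the number of releases is at most*
$$R=\frac{4L\beta}{L-\beta}\cdot\frac{F(x^1)-F^*}{\theta^2},$$
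*and $w^{t+1}\ne w^t$ for at most $|T(w^1)|+2R$ values of $t\ge1$.*

*Proof.* By (8),
$$\sum_{t\ge1}\|d^t\|^2\le\frac{2(F(x^1)-F^*)}{L-\beta}.$$
Let $(i,t)$ be a release. By symmetry, assume $x_i^{t+1}>0$. Lemma 2.1 gives $g_i^t=Ld_i^t\ge\theta$. Let $t'$ be the first index after $t$ with $g_i^{t'}\le0$, or $t'=\infty$ if there is none.

By (6) and induction, $w_i^{u+1}=0$ and $Ld_i^u=g_i^u>0$ for $t\le u<t'$. If $t'=\infty$, it follows that $g_i^u\to0$. In either case, convexity of $a\mapsto a_+^2$ gives
$$\theta^2\le\sum_{t\le u<t'}\big[(g_i^u)_+^2-(g_i^{u+1})_+^2\big]\le2L\sum_{t\le u<t'}|d_i^u|\,|g_i^{u+1}-g_i^u|.$$
Different releases of the same index have disjoint intervals $[t,t')$. Summing over all releases and using (8), we see that their number is at most $2L\beta\theta^{-2}\sum_{u\ge1}\|d^u\|^2\le R$. Finally, each change of a weight from $0$ to $1$ undoes either a release or a zero of $w^1$. $\square$

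**Remark.** In our notation, the bounds on weight changes in [16, Theorems 2.2 and 2.4] both equal, before rounding,
$$J^*=\frac{2L^2}{L-L_f}\cdot\frac{F(x^1)-F^*}{\theta^2}.$$
Like the argument of Lu [9], they use only the decrease in the step where a weight changes. With $\beta=L_f$, Theorem 2.1 gives $R=(2L_f/L)J^*$, so the leading factor stays bounded as $L\to\infty$.

### 2.3 Number of new nonzero components

A component can be nonzero while its weight is $1$, so Theorem 2.1 does not control the support. The next result does.

**Theorem 2.2.** *Suppose that $L\ge2\beta$ and that steps $0,\dots,t-1$ satisfy (7). Let $I=S(x^t)\setminus S(x^0)$. Then*
$$\theta^2|I|\le2\|g_I^t\|^2+20\beta\big(F(x^0)-F(x^t)\big).\tag{9}$$

*Proof.* For $a\ge0$, define
$$h(a)=\min\{a,(\theta-a)_+\},\qquad H(a)=\int_a^\infty h(r)\,dr.$$
Then $H(a)=0$ for $a\ge\theta$. Also $H(0)=\theta^2/4$, $h(a)\le a$, and $h$ is $1$-Lipschitz. Hence
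$$H(a)\ge\frac{\theta^2}4-\frac{a^2}2,\qquad H(a')-H(a)\le h(a)|a'-a|+\frac{(a'-a)^2}2.\tag{10}$$
If $x_i^{u+1}\ne0$, then in Lemma 2.1 i) we have $|\theta w_i^{u+1}\xi_i|\in\{0,\theta\}$. Therefore
$$L|d_i^u|\ge h(|g_i^u|).\tag{11}$$

Fix $i\in I$, and let $t_i<t$ be the last index with $x_i^{t_i}=0$. By Lemma 2.1 iii), $H(|g_i^{t_i}|)=0$. For $t_i\le u<t$ we have $x_i^{u+1}\neq0$, so (11) holds and $i\in J_u$. Telescoping with (10) gives
$$\frac{\theta^2}4-\frac{(g_i^t)^2}2\le\sum_{u=t_i}^{t-1}\Big(L|d_i^u|\,|g_i^{u+1}-g_i^u|+\frac12|g_i^{u+1}-g_i^u|^2\Big).$$
We sum over $i\in I$ and use (8):
$$\frac{\theta^2}4|I|-\frac12\|g_I^t\|^2\le\Big(L\beta+\frac{\beta^2}2\Big)\sum_{u<t}\|d^u\|^2\le\frac{\beta(2L+\beta)}{L-\beta}\big(F(x^0)-F(x^t)\big).$$
Since $(2L+\beta)/(L-\beta)\le5$, this proves (9). $\square$

## 3 Recovery by the homotopy method

We state the homotopy in terms of thresholds and effective caps. Its inner stopping test, with tolerance $\tau>0$, is
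$$\min_{\xi\in\partial\|x\|_1}\|g(x)-\theta\,w\circ\xi\|_\infty<\tau\theta.\tag{12}$$
The test in [16] has $1/\mu$ in place of $\theta$. The two tests coincide when $\varepsilon\ge1/(2\mu L)$.

> **Algorithm 1: Homotopy method with normalized parameters**
>
> **Input:** $L$, $\tau$, thresholds $\theta_0>\theta_1>\cdots$;
>
> 1: $x\leftarrow0$;
> 2: **for** stage $k=0,1,2,\dots$ **do**
> 3: $\quad$ choose any $c_k\in[\theta_k/(2L),\infty]$;
> 4: $\quad$ **repeat** step (6) with $(\theta,c)=(\theta_k,c_k)$ **until** (12) holds;
> 5: $\quad$ $(\hat x^k,\hat w^k)\leftarrow(x,w)$.

Throughout this section we make the following assumptions.

**(A1)** $b=Ax^o+z$, where $\|x^o\|_0\le s$ and $s\ge1$. Condition (4) holds, and $L\ge2\beta$.

**(A2)** $\theta_0>\|A^Tb\|_\infty$, and $1<\rho_1\le\theta_{k-1}/\theta_k\le\rho_2$ for all $k\ge1$.

**(A3)** With $\gamma=\rho_1/(\rho_1-1)$ and $\Lambda=\rho_2^2\kappa^2$,
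$$N\ge10^5\gamma\Lambda s,\qquad\tau\le\frac1{60\sqrt{\Lambda N}}.$$
If $c_k\le\theta_k/(60\beta)$ for all $k$, one may take $\Lambda=\rho_2^2\kappa$ instead. We call this the *small cap case*.

Put $K=N/3$, so that $K\ge180^2\gamma\Lambda s$. Define
$$\nu=\max_{|J|\le N}\|A_J^Tz\|,\qquad\nu_k=\frac\nu{\theta_k},\qquad a_k=\frac{\sqrt\alpha\,\|A(\hat x^k-x^o)\|}{\theta_k}.$$
**We consider only stages with $\nu_k\le\sqrt s$.** These form an initial segment of the stages, and include all stages if $z=0$.

If $\|x\|_0\le2K$, then $e=x-x^o$ has at most $N$ nonzero components, so $\sqrt\alpha\|e\|\le\|Ae\|$. We also have $g(x)=A^Tz-A^TAe$ and
$$f(x)-f(x^o)=\tfrac12\|Ae\|^2-\langle A^Tz,e\rangle,\qquad\|g(x)_J\|\le\nu+\sqrt\beta\|Ae\|\quad(|J|\le N).\tag{13}$$

### 3.1 Error at the end of a stage

For stage $k$, let
$$\sigma_k=\sum_{i:\ \alpha|x_i^o|\le5\theta_k}\frac{\alpha|x_i^o|}{\theta_k}.$$

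**Lemma 3.1.** *Suppose that stage $k$ terminates with $\|\hat x^k\|_0\le2K$. Then:*

i) *$a_k\le3\sqrt s$;*

ii) *if $c_k\le\theta_k/\alpha$, then $a_k^2\le2\sigma_k+4\nu_k^2+4\tau^2N$;*

iii) *if $c_k>\theta_k/\alpha$, then $\|\hat x^k\|_0\le42\kappa s$.*

*Proof.* Write $(x,w)=(\hat x^k,\hat w^k)$, $\theta=\theta_k$ and $e=x-x^o$. By (12), $g(x)=\theta w\circ\xi+r$ with $\xi\in\partial\|x\|_1$ and $\|r\|_\infty<\tau\theta$. Moreover,
$$-\xi_ie_i\le|x_i^o|-|x_i|\le\min\{|x_i^o|,|e_i|\}.$$
Thus, with $\zeta=\nu+\tau\theta\sqrt N$,
$$\|Ae\|^2=\langle A^Tz-g(x),e\rangle\le\zeta\|e\|+\theta\sum_iw_i\min\{|x_i^o|,|e_i|\}.\tag{14}$$

i) The right side of (14) is at most $(\zeta+\theta\sqrt s)\|e\|\le3\theta\sqrt{s/\alpha}\,\|Ae\|$.

ii) Suppose $w_i=1$ and $\alpha|x_i^o|>5\theta$. Then $|x_i|\le c_k\le\theta/\alpha$, so $|e_i|>4\theta/\alpha$ and $\theta|e_i|\le\alpha e_i^2/4$. The other indices contribute at most $\theta^2\sigma_k/\alpha$ to (14). Since $\zeta\|e\|\le\alpha\|e\|^2/4+\zeta^2/\alpha$, we obtain
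$$\|Ae\|^2\le\tfrac12\|Ae\|^2+(\zeta^2+\theta^2\sigma_k)/\alpha.$$
This gives ii).

iii) An index outside $S(x^o)$ with $w_i=0$ has $|e_i|>\theta/\alpha$. By i), there are at most $9s$ such indices. By (12),
$$\theta^2\le2g_i(x)^2\qquad\text{if }w_i=1\text{ and }x_i\ne0.\tag{15}$$
By (13) and i), $\|g(x)_{S(x)}\|\le4\theta\sqrt{\kappa s}$, so (15) applies to at most $32\kappa s$ indices. Hence $\|x\|_0\le s+9s+32\kappa s$. $\square$

### 3.2 Sparsity within a stage

Put
$$p=\Big\lceil\frac L{2\alpha}\ln\frac{NL}{\beta\tau^2}\Big\rceil.$$

**Lemma 3.2.** *Let $k\ge1$, $\|\hat x^{k-1}\|_0\le K$ and $a_{k-1}\le3\sqrt s$. Then:*

i) *every iterate of stage $k$ has at most $9K/5$ nonzero components;*

ii) *stage $k$ terminates after at most $Np$ steps;*

iii) *$\|\hat x^k\|_0-\|\hat x^{k-1}\|_0\le220\Lambda(\nu_k^2+a_k^2+a_{k-1}^2)$.*

*Proof.* Use the notation of Section 2, with $(\theta,c)=(\theta_k,c_k)$ and $x^0=\hat x^{k-1}$. For the proofs of i) and ii), continue the iteration indefinitely. Let $e^0=x^0-x^o$ and $a'=\sqrt\alpha\|Ae^0\|/\theta$. Then $a'\le\rho_2a_{k-1}\le3\rho_2\sqrt s$.

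i) Let $\|x\|_0\le2K$ and $e=x-x^o$. We have $\psi(x^o)-\psi(x)\le\sqrt s\|e\|$ and $\nu\le\theta\sqrt s$. So (13) gives
$$F(x)-F(x^o)\ge\tfrac12\|Ae\|^2-2\theta\sqrt s\|e\|\ge\tfrac14\|Ae\|^2-4\theta^2s/\alpha.$$
Only indices in $S(x^0)$ contribute positively to $\psi(x^0)-\psi(x^o)$. Hence
$$F(x^0)-F(x^o)\le\tfrac12\|Ae^0\|^2+\nu\|e^0\|+\theta\min\{\sqrt K\|e^0\|,Kc\}.$$
Combining the two bounds with $\|e^0\|\le\theta a'/\alpha$, we get
$$\frac\beta{\theta^2}\Big(F(x^0)-F(x)+\frac14\|Ae\|^2\Big)\le12\Lambda s+\min\Big\{3\rho_2\kappa\sqrt{sK},\frac{\beta cK}\theta\Big\}\le\frac K{50}.\tag{16}$$
Here the minimum is at most $K/60$: use its first term in the general case and its second term in the small cap case. If also $F(x)\le F(x^0)$, then (13) and (16) give
$$\|g(x)_J\|^2\le2\theta^2s+\tfrac4{25}\theta^2K\le\tfrac15\theta^2K\qquad(|J|\le N).\tag{17}$$

We now prove by induction on $t$ that $\|x^t\|_0\le9K/5$ and $|J_u|\le2K$ for all $u<t$. This is clear for $t=0$. Suppose it holds for $t$. The earlier steps satisfy (7), so $F(x^t)\le F(x^0)$. By (17), at most $K/5$ indices have $|g_i^t|\ge\theta$. Lemma 2.1 iii) then gives
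$$|S(x^{t+1})\setminus S(x^t)|\le K/5,$$
and so $|J_t|\le2K$. Therefore step $t$ also satisfies (7), and (16) and (17) apply to $x^{t+1}$. Theorem 2.2 yields
$$|S(x^{t+1})\setminus S(x^0)|\le\tfrac25K+\tfrac{20}{50}K=\tfrac45K.$$
This completes the induction.

ii) By (16) and Theorem 2.1, the weights change for at most $9K/5+8K/25\le N-2$ values of $t\ge1$.

Suppose that $w^{t+1}=w^t$. Then $x^{t+1}$ and $x^t$ are the images of $x^t+g^t/L$ and $x^{t-1}+g^{t-1}/L$ under the same componentwise $1$-Lipschitz map. The set $J=J_{t-1}\cup J_t$ has at most $11K/5\le N$ elements. Therefore
$$\|d^t\|\le\big\|d_J^{t-1}-\tfrac1LA_J^TA_Jd_J^{t-1}\big\|\le(1-\alpha/L)\|d^{t-1}\|.$$
By (8) and (16), every step satisfies $\|d^t\|^2\le2\theta^2K/(25\beta L)$.

Divide the steps $1,\dots,(N-1)p$ into $N-1$ consecutive blocks of length $p$. One block contains no weight change. By the choice of $p$, its last step satisfies $\|d^t\|<2\tau\theta/(3L)$. With $\xi$ from Lemma 2.1 i),
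$$\|g^{t+1}-\theta w^{t+1}\circ\xi\|_\infty=\|Ld^t-A^TAd^t\|_\infty\le(L+\beta)\|d^t\|<\tau\theta.$$
Thus (12) holds after at most $Np$ steps.

iii) Write $(x,w)=(\hat x^k,\hat w^k)$ and $e=x-x^o$. Let $I=S(x)\setminus S(x^0)$ and $D=\{i\in S(x^0):w_i=1\}$. Then
$$\|x\|_0-\|x^0\|_0=|I|+|D\cap S(x)|-|D|.$$
An index outside $D$ has $x_i^0=0$ or $|x_i|\ge c$. Hence
$$\psi(x^0)-\psi(x)\le\sum_{i\in D}\min\{|x_i^0-x_i|,c\}.$$
Apply (9) to $I$ and (15) to $D\cap S(x)$. This gives
$$\begin{aligned}\theta^2(\|x\|_0-\|x^0\|_0)\le{}&2\|g(x)_{S(x)}\|^2+20\beta\big(f(x^0)-f(x)\big)\\&+\sum_{i\in D}\big(20\beta\theta\min\{|x_i^0-x_i|,c\}-\theta^2\big).\end{aligned}\tag{18}$$
Note that $\|x^0-x\|\le\theta(a_k+a')/\alpha$. By (13), the first two terms on the right of (18) total at most
$$4\nu^2+10\beta\|Ae^0\|^2+20\beta\nu\|x^0-x\|\le\kappa\theta^2\big(24\nu_k^2+10a_k^2+20a'^2\big).$$
In the small cap case, the sum in (18) is nonpositive. In general, it is at most
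$$100\beta^2\|x^0-x\|^2\le200\kappa^2\theta^2(a_k^2+a'^2).$$
Since $a'\le\rho_2a_{k-1}$, statement iii) follows. $\square$

### 3.3 The recovery theorem

**Theorem 3.1.** *Assume (A1)–(A3). For every $k$ with $\theta_k\sqrt s\ge\nu$, Algorithm 1 has the following properties:*

i) *stage $k$ terminates after at most $Np$ steps, and all its iterates have at most $3N/5$ nonzero components;*

ii) *$\|\hat x^k\|_0\le N/3$, and*
$$\|\hat x^k-x^o\|\le\frac{3\theta_k\sqrt s}\alpha;$$

iii) *if $z=0$ and $3\theta_k\sqrt s<\alpha|x_i^o|$ for all $i\in S(x^o)$, then least squares on $S(\hat x^k)$ returns $x^o$ exactly.*

*Proof.* We show by induction that $\|\hat x^k\|_0\le K$ and $a_k\le3\sqrt s$. Since $\theta_0>\|A^Tb\|_\infty$, stage $0$ ends after one step with $\hat x^0=0$. Lemma 3.1 gives $a_0\le3\sqrt s$.

Suppose the claim holds for all stages before $k$. Lemma 3.2 gives i), and then Lemma 3.1 gives $a_k\le3\sqrt s$. It remains to bound $\|\hat x^k\|_0$.

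Let $j\le k$ be the largest index such that $j=0$ or $c_j>\theta_j/\alpha$. Then $\|\hat x^j\|_0\le42\kappa s$. Put $q_j=9s$, and $q_l=2\sigma_l+4\nu_l^2$ for $j<l\le k$. By Lemma 3.1, $a_l^2\le q_l+4\tau^2N$ for $j\le l\le k$. Since $220\Lambda\cdot8\tau^2N\le\frac12$, Lemma 3.2 iii) gives
$$\|\hat x^l\|_0-\|\hat x^{l-1}\|_0\le220\Lambda(\nu_l^2+q_l+q_{l-1})+\tfrac12\qquad(j<l\le k).$$
An integer that is at most $Y+\frac12$, with $Y\ge0$, is at most $2Y$. So the tolerance does not accumulate over the stages:
$$\|\hat x^l\|_0-\|\hat x^{l-1}\|_0\le440\Lambda(\nu_l^2+q_l+q_{l-1}).\tag{19}$$

For a fixed $i\in S(x^o)$, the terms $\alpha|x_i^o|/\theta_l$ that occur in $\sigma_0,\sigma_1,\dots$ are at most $5$ and increase by factors of at least $\rho_1$. Hence $\sum_l\sigma_l\le5\gamma s$. Similarly $\sum_{l\le k}\nu_l^2\le\gamma s$, and so $\sum_{j<l\le k}q_l\le14\gamma s$. Summing (19), we obtain
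$$\|\hat x^k\|_0\le42\kappa s+440\Lambda(\gamma s+28\gamma s+9s)\le16762\,\gamma\Lambda s\le K.$$
This completes the induction. Statement ii) follows because $\|\hat x^k-x^o\|\le\theta_ka_k/\alpha$.

Under the assumptions of iii), statement ii) gives $S(x^o)\subseteq S(\hat x^k)$. The columns indexed by $S(\hat x^k)$ are independent by (4), so $x^o$ is the unique least squares solution on this set. $\square$

**Remark.** (1) Suppose $0<\nu\le\theta_0\sqrt s$. At the last stage covered by the theorem, the error is at most $3\rho_2\nu/\alpha\le3\rho_2\sqrt\beta\|z\|/\alpha$.

(2) The choice $c_k=\theta_k/(2L)$ is hard thresholding with continuation. It belongs to the small cap case for every $L\ge30\beta$, so order $O(\kappa s)$ suffices in (4). The choice $c_k=\infty$ is the $l_1$ homotopy of [13] with a fixed, arbitrarily short step.

## 4 Choice of parameters

We return to the parameters of [16]: a fixed cap $\varepsilon$ and penalties $\mu_k=\rho^k\mu_0$, with $\rho>1$. Define $\theta_k$ and $c_k$ by (5).

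### 4.1 Every cap is admissible

**Corollary 4.1.** *Let $z=0$, and assume (A1) and (A3) with $\rho_1=\sqrt\rho$, $\rho_2=\rho$ and $\Lambda=\rho^2\kappa^2$. Let $\varepsilon>0$ be arbitrary, and choose $\mu_0>0$ so that*
$$\mu_0\|A^Tb\|_\infty<1,\qquad\mu_0\|A^Tb\|_\infty^2<2\varepsilon L.\tag{20}$$
*Then HIWT, started at $0$ and using the test (12), has the following properties:*

i) *$\|\hat x^k-x^o\|\le3\sqrt s/(\alpha\mu_k)$ for all $k$;*

ii) *if $\varepsilon<|x_i^o|$ for all $i\in S(x^o)$, then $T(\hat w^k)=S(x^o)$ for all large $k$.*

*Proof.* By (5), $\sqrt\rho\le\theta_{k-1}/\theta_k\le\rho$, and (20) says that $\theta_0>\|A^Tb\|_\infty$. So (A2) holds, and i) follows from Theorem 3.1. For large $k$ we have $c_k=\varepsilon$. By Lemma 2.1 ii), $\hat w_i^k=0$ then holds exactly when $|\hat x_i^k|>\varepsilon$. Thus ii) follows from i). $\square$

**Remark.** (1) Let $A$ have independent $N(0,1)$ entries. There are absolute constants $C_0,c_0>0$ such that, if $N\le n$ and $m\ge C_0N\ln(en/N)$, then (4) holds with $\alpha=m/2$ and $\beta=3m/2$ with probability at least $1-2e^{-c_0m}$ [4, Theorem 9.2]. Hence the corollary applies with this probability when
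$$m\ge C(\rho)\,s\ln(en/s),\qquad\tau\le c(\rho)/\sqrt s.$$
It then holds simultaneously for all $s$-sparse signals, all $\varepsilon>0$ and all $L\ge3m$.

(2) By (4), $L_f\ge\operatorname{tr}(A^TA)/m\ge\alpha n/m$. So the requirement $L\ge L_f$ of [16] implies $L\ge2\beta$ whenever $n\ge2\kappa m$. The smaller value of $L$ used in the large experiments of [16] is not covered.

(3) Theorem 3.1 also covers any adaptive choice of caps with $\varepsilon_k\ge1/(2\mu_kL)$, since then $\theta_k=1/\mu_k$. This includes the self-adaptive rule of [16], truncated below at that value.

### 4.2 Both adjustments are needed

**Proposition 4.1.** *Suppose that $A$ has full row rank and that $x^\dagger=A^T(AA^T)^{-1}b$ has no zero component. Let $\delta=\frac12\min_i|x_i^\dagger|$, and fix $\rho>1$ and $\tau>0$. Run HIWT from $0$ indefinitely. In each of the following cases, all but finitely many iterates satisfy $\min_i|x_i|\ge\delta$:*

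i) *$L>L_f$ and $\mu_0$ are fixed, either stopping test is used, and $\varepsilon$ is small enough;*

ii) *$\mu_0$ is chosen to give any prescribed value of $\theta_0$, the test of [16] is used, $L$ is large enough, and $\varepsilon$ is small enough depending on $L$.*

*Proof.* For $L>L_f$, the map $G(x)=x+g(x)/L$ is nonexpansive and fixes $x^\dagger$, and $G^t(0)\to x^\dagger$. Choose $t_0\ge1$ with $\|G^{t_0}(0)-x^\dagger\|\le\delta/2$. Number all inner steps consecutively, and let $\theta_{(t)}$ be the threshold used in step $t$. Suppose that
$$\sqrt n\sum_{t<t_0}\theta_{(t)}\le\frac{L\delta}2,\qquad\varepsilon\le\frac\delta2.\tag{21}$$
By Lemma 2.1 i), $\|x^{t+1}-G(x^t)\|\le\sqrt n\,\theta_{(t)}/L$. Hence $\|x^{t_0}-x^\dagger\|\le\delta$.

If $\|x^t-x^\dagger\|\le\delta$, then every component of $G(x^t)$ has magnitude at least $\delta$. By (21), every stage satisfies $c_k+\theta_k/(2L)\le\varepsilon+\theta_0/L\le\delta$. Thus $x^{t+1}=G(x^t)$, which is again within $\delta$ of $x^\dagger$. It therefore suffices to verify (21).

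i) Here $t_0$ does not depend on $\varepsilon$, and $\theta_{(t)}\le\sqrt{2\varepsilon L/\mu_0}\to0$ as $\varepsilon\to0$.

ii) Fix $L>L_f$ with $\sqrt n\,\theta_0/(1-\rho^{-1/2})\le L\delta/2$. For small $\varepsilon$ we have $\mu_0=2\varepsilon L/\theta_0^2$, and the first $t_0$ stages use hard thresholding with $\theta_k=\rho^{-k/2}\theta_0$. In these stages $w_i=1$ implies $x_i=0$, so the test of [16] holds as soon as $\mu_k\|g(x)\|_\infty<\tau$.

The first $t_0$ iterates are bounded independently of $\varepsilon$, while $\mu_0,\dots,\mu_{t_0}$ tend to $0$ with $\varepsilon$. Hence, for small $\varepsilon$, each of the first $t_0$ stages consists of one step, and (21) follows. $\square$

**Remark.** For a Gaussian matrix and $b=Ax^o$ with a fixed $x^o\ne0$, the hypothesis of Proposition 4.1 holds almost surely. Case i) agrees with the poor results for small caps reported in [16], where $\mu_0=1$. Under the assumptions of Corollary 4.1, this failure disappears when the start and the stopping test are scaled by $\theta$.

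## 5 Conclusions

Under a restricted eigenvalue condition, and with a suitable start and inner stopping test, the weighted thresholding homotopy recovers sparse signals for every cap and every step length up to $1/(2\beta)$. The constant $\varepsilon_0$ need not be known. The result concerns the order of the number of measurements. We have not optimized the constants, and the cap may still affect the exact recovery threshold.

Two questions remain open. One is whether order $O(\kappa s)$ suffices for all caps, as it does in the small cap case. The other is whether a similar theorem holds for smooth penalties of arbitrarily large concavity. Their weights take intermediate values, so inequality (11) is no longer available.
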